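# The cost of fixing a coefficient in high dimensional single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of a single index model are determined only up to scale, and a common remedy is to set one of them, the anchor, equal to one. This paper asks what that choice costs under $L_1$ regularization, and whether a constraint and a penalty pay the same price. Let $r=(s\log p/n)^{1/2}$, and let $a$ be the magnitude of the true standardized coefficient of the anchor. We consider Gaussian predictors, an unknown smooth link, $p\ge n^{1+\gamma}$, and $s$ nonzero coefficients of comparable size. When $a$ is below a constant, the smallest error on the constrained least squares path has exact order $\min(r/a,r^{1/2})$. On the penalized path it has exact order $\min(r/a^2,r^{1/3})$. The two formulations therefore converge at different rates even under ideal tuning. Both remain consistent when the anchor is a noise predictor, but the best constrained solutions then fall inside a jump of the penalized path. One change of normalization restores the rate $r$.

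*AMS subject classification:* 62J02, 62J07, 62F12

*Keywords:* Single index model; Identifiability; Regularization; Solution path; Lower bounds

## 1. Introduction

Regression problems in genomics, economics and other fields often involve many more predictors than observations, together with a response that depends on them nonlinearly. The single index model,

$$Y_i=f^*(X_i^T\alpha^*)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

accommodates both features when $\alpha^*\in\mathbb R^p$ has a small number, $s$, of nonzero entries. Because $f^*$ is unknown, the scale of $\alpha^*$ must be fixed by convention. One may prescribe the Euclidean norm, or prescribe the coefficient of a single predictor, which we call the anchor, following Ma and Huang [13]. Without regularization, a scale invariant criterion yields the same fitted direction under either convention, provided the fitted anchor coefficient is nonzero.

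Many regularized estimators have been proposed for (1). Peng and Huang [14] study penalized least squares for fixed $p$. Alquier and Biau [1] prove sparse oracle inequalities for a PAC-Bayesian method. Plan and Vershynin [15] show that, for Gaussian predictors, the linear Lasso attains the rate $r=(s\log p/n)^{1/2}$ when the response is correlated with the index. Han et al. [10] penalize a smoothed rank criterion, anchored at a predictor known to be relevant.

The closest work is that of Radchenko [16], whose HD-SIM method anchors at the best marginal predictor and constrains the $L_1$ norm. The constraint is preferred there on grounds of computation and stability, because the penalized path can jump. The error is bounded by $r\log n$ plus nonparametric terms, assuming that some signal predictor outperforms all noise predictors marginally by a fixed amount. This leaves open what happens when the anchor is weak or irrelevant, and whether the solutions skipped by the penalty are more accurate than those it retains.

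Some related phenomena are known. Hamilton et al. [9] show that normalization can distort finite sample inference. Constrained and penalized problems can have different solutions in the absence of convexity [6,16]. Bellec [2] gives lower bounds for convex penalized regression in terms of the tuning parameter, and Zhang et al. [18] establish slow rates for separable penalties on specially constructed designs. We are not aware of earlier results in which the normalization of an index, or the choice between constraint and penalty, changes its best attainable rate on a well conditioned design.

The contributions of this paper are the following.

1. Matching upper and lower bounds are obtained for the best error on each path, as a function of the strength of the anchor. For an irrelevant anchor, the constraint gives $(s\log p/n)^{1/4}$ and the penalty gives $(s\log p/n)^{1/6}$. The lower bounds allow the anchor and the tuning parameter to be chosen by any rule.
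2. For weak anchors, the penalized path is shown to skip an explicit range of $L_1$ norms, and this range contains the best constrained solutions.
3. Normalizing by a preliminary estimate is shown to restore the rate $(s\log p/n)^{1/2}$, with no assumption on marginal regressions and no nonparametric term in the bound.

Section 2 defines the estimators and explains the mechanism. Section 3 states the rates, Section 4 treats other normalizations, and Section 5 concludes. Assumptions and proofs are collected in the appendices.

## 2. Methodology

The predictors are $N(0,\Sigma)$, with $\Sigma$ unknown. We write $\|\cdot\|$ for the Euclidean norm, put $\|\alpha\|_\Sigma^2=\alpha^T\Sigma\alpha$, and scale the truth so that $\|\alpha^*\|_\Sigma=1$. The error of a nonzero vector is

$$\delta(\alpha)=\min_{\pm}\big\|\,\alpha/\|\alpha\|_\Sigma\pm\alpha^*\big\|_\Sigma .$$

Throughout,

$$\nu=(\log p/n)^{1/2},\qquad r=\nu\sqrt s,\qquad L=\|\alpha^*\|_1 .$$

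Let $P_n$ denote averaging over the sample, and let $N(\alpha)^2=P_n(X^T\alpha)^2$. For $N(\alpha)>0$, the profile sum of squares is

$$G(\alpha)=\min_{f\in\mathcal F}P_n\big\{Y-f\big(X^T\alpha/N(\alpha)\big)\big\}^2.\tag{2}$$

Here $\mathcal F$ is a class of smooth links, such as cubic splines with bounded derivatives. Criterion (2) is scale invariant, like that of [16]. It differs in standardizing the index by its root mean square rather than its range, and in bounding the derivatives of the link.

Given an anchor $m$, put $a=|\alpha^*_m|$. We compare the problems

$$\min G(\alpha)\quad\text{s.t.}\quad\alpha_m=1,\ \|\alpha\|_1=t,\tag{3}$$

$$\min G(\alpha)+\lambda\|\alpha\|_1\quad\text{s.t.}\quad\alpha_m=1,\tag{4}$$

for $t\ge1$ and $\lambda>0$. The HD-SIM rule uses (3) with $\hat m=\arg\min_jG(e_j)$, where $e_j$ is the $j$th coordinate vector. A *solution* means a global minimizer. Vectors with $N(\alpha)=0$ are excluded, so solutions need not exist for every tuning value. We prove existence for the values that attain the stated rates.

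The results originate in an elementary consequence of scale invariance.

**Proposition 1.** *Let $\Gamma$ be invariant under positive rescaling and differentiable at $\theta$, where $\theta_m\neq0$ and $t=\|\theta\|_1/|\theta_m|>1$. If $\theta$ locally minimizes $\Gamma$ on $\{\alpha:\alpha_m=\theta_m,\ \|\alpha\|_1=\|\theta\|_1\}$, then*

$$|\partial_m\Gamma(\theta)|\ge(t-1)\max_{j\ne m}|\partial_j\Gamma(\theta)|.\tag{5}$$

*If $\theta$ locally minimizes $\Gamma(\alpha)+\lambda\|\alpha\|_1/|\theta_m|$ on $\{\alpha:\alpha_m=\theta_m\}$, then*

$$\theta_m\,\partial_m\Gamma(\theta)=\lambda(t-1).\tag{6}$$

The intuition is as follows. Each unit of relative weight given to the anchor buys $t-1$ units of $L_1$ budget for the other predictors. When $p$ is large, some predictor has correlation of order $\nu$ with the residuals, so extra budget always improves the fit. The estimator therefore inflates the anchor until its error is of order at least $\nu t$. Lowering $t$ does not remove the difficulty, because it forces the anchor to have weight about $L/t$.

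The path has a natural endpoint. Let $G_{\min}$ be the minimum of $P_n\{Y-f(u)\}^2$ over $f\in\mathcal F$ and all $u\in\mathbb R^n$ with $P_nu^2=1$, and define

$$T_m=\inf\{\|\alpha\|_1:\ \alpha_m=1,\ G(\alpha)=G_{\min}\}.$$

Beyond $T_m$ the fit is saturated and no regularization takes place. The *constrained path* consists of the solutions to (3) for $1\le t\le T_m$.

**Proposition 2.** *Under assumptions A1–A6 of Appendix A, there are positive constants $c,C$ such that, with probability tending to one, $c/\nu\le T_m\le C/\nu$ for every $m$.*

## 3. Theoretical investigation

Assumptions A1–A6 are in force from now on. All results hold on a single event whose probability tends to one, simultaneously for all anchors and tuning parameters. These may therefore depend on the data, and even on $\alpha^*$. The symbols $c,C,a_0,A$ denote positive constants determined by the assumptions. The first two may change between occurrences, and division by $a=0$ gives infinity.

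We begin with the constraint.

**Theorem 1.** *Suppose that $a\le a_0$ and $1\le t\le T_m$, and let $x_t=(L/t-a)_++\nu t$.*

1. *Every local minimizer $\hat\alpha$ of (3) satisfies $\delta(\hat\alpha)\ge c\min(1,x_t)$.*
2. *Every solution satisfies $\delta(\hat\alpha)\le C\{x_t+\sqrt{\nu(at-L)_+}\}$, and a solution exists if $x_t\le c$.*

*If $a\le r^{1/2}$, the square root term can be omitted, so that $\delta(\hat\alpha)\asymp\min(1,x_t)$ along the entire path.*

A penalty faces an additional obstacle. Its solution must compete with the saturated fit, whose penalty is only of order $\lambda/\nu$ by Proposition 2. This forces $\lambda$ to be at least of order $\nu$, which is too much regularization when the anchor is weak.

**Theorem 2.** *Suppose that $a\le a_0$, and let $y_\lambda=\min\{1,\ \lambda\sqrt s/a^2,\ (\lambda\sqrt s)^{1/3}\}$.*

1. *Every solution $\hat\alpha$ of (4) satisfies $\delta(\hat\alpha)\ge cy_\lambda$. If $\lambda\le c\nu$, it satisfies $\delta(\hat\alpha)\ge c$.*
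2. *For $\lambda\ge A\nu$, every solution satisfies $\delta(\hat\alpha)\le Cy_\lambda$, and a solution exists if $y_\lambda\le c$.*

Optimizing over the tuning parameters gives the main conclusion.

**Corollary 1.** *Suppose that $a\le a_0$. The infimum of $\delta(\hat\alpha)$ has exact order*

$$\min(r/a,\ r^{1/2})\ \text{ over the constrained path},\qquad \min(r/a^2,\ r^{1/3})\ \text{ over the penalized path}.$$

*These orders are attained by every solution at $t=L/\max(a,r^{1/2})$ and at $\lambda=A\nu$, respectively.*

Whenever $a\to0$, the constraint is thus better than the penalty by an unbounded factor, and worse than $r$ by an unbounded factor. By inequality (11) below, the lower bounds also apply to the root mean squared error of any regression function built on the estimated index.

**Example 1.** Let $\Sigma=I$, and let the nonzero coefficients all equal $s^{-1/2}$, where $s\to\infty$ and $s^4\log p\le n$. Anchor at any signal predictor. The best squared errors of (3) and (4) have orders

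$$s^2\log p/n\qquad\text{and}\qquad s^3\log p/n,$$

compared with the usual $s\log p/n$. The loss occurs even though the anchor has the largest true coefficient.

**Example 2.** Let $\alpha^*=(e_1+e_2)/\sqrt2$. Let the predictors be independent, except that the third equals $\varrho X^T\alpha^*+(1-\varrho^2)^{1/2}Z$ for an independent standard normal $Z$. If the constant $\varrho<1$ is close enough to one, then $\hat m=3$ with probability tending to one (Appendix E). The HD-SIM rule then anchors at a predictor with coefficient zero, a case excluded in [16]. The direction can still be estimated consistently, and the best errors of (3) and (4) have orders

$$(\log p/n)^{1/4}\qquad\text{and}\qquad(\log p/n)^{1/6}.$$

Each solution to (4) solves (3) at its own norm, so the penalized path must be missing the better constrained solutions. The next result locates the gap.

**Theorem 3.** *Suppose that $a\le r^{1/2}$. For no $\lambda>0$ does (4) have a solution with*

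$$C\sqrt s\,r^{-1/3}\le\|\hat\alpha\|_1\le c\sqrt s\,r^{-1}.$$

The best value of $t$ has order $\sqrt s\,r^{-1/2}$, which lies inside this range and is separated from both ends by a power of $r$. The gap is present for every link covered by the assumptions, including the linear one.

## 4. Extension to other identifiability conditions

The loss disappears when the normalizing functional stays away from zero at the truth. Let $b$ be a seminorm, possibly data dependent, with $b(\alpha)\le\|\alpha\|$ for all $\alpha$.

**Theorem 4.** *Fix $a_1>0$, suppose that $b(\alpha^*)\ge a_1$, and replace $\alpha_m=1$ by $b(\alpha)=1$ in (3) and (4). For $t=L/b(\alpha^*)$ and $\lambda=A\nu$, both problems have solutions, and every solution satisfies $\delta(\hat\alpha)\le Cr$. Here $C$ also depends on $a_1$.*

This covers the condition $\|\alpha\|=1$, as well as the anchors with $a>a_0$ left out of Section 3.

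It also gives a repair that keeps the normalization linear. First solve (4) with any anchor and $\lambda=A\nu$, and let $v=\hat\alpha/\|\hat\alpha\|$. By Theorem 2 or Theorem 4, $\delta(v)\to0$, and hence $|v^T\alpha^*|$ is bounded away from zero. Then solve (4) again, with $v^T\alpha=1$ in place of $\alpha_m=1$. Theorem 4 with $b(\alpha)=|v^T\alpha|$ bounds the resulting error by $Cr$. The procedure needs neither sample splitting nor knowledge of $s$ or $a$.

## 5. Conclusions

Under $L_1$ regularization, the identifiability condition of a single index model affects the rate of convergence. With an irrelevant anchor, the exponent of $s\log p/n$ falls from $1/2$ to $1/4$ under a constraint, and to $1/6$ under a penalty. This supplies a statistical reason for the preference for constraints expressed in [16], and a reason to renormalize afterwards.

The upper bounds and the separation concern global solutions, and we do not claim that a particular algorithm finds them. Local minimizers of (4) with norm at most $T_m$ obey the lower bound of Theorem 1, but may escape that of Theorem 2. The exact rates for $p$ comparable to $n$, and for non-Gaussian predictors, remain open.

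## Appendix A. Theoretical assumptions

Write $\|\cdot\|_\phi$ for the $L_2$ norm under the standard normal law. The link $f^*$, the error law and the positive constants $\Lambda,K,M,\gamma,\kappa$ are fixed. Everything else may vary with $n$.

**A1.** The $X_i$ are independent $N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\Lambda,\Lambda]$.

**A2.** The errors are i.i.d., subgaussian and independent of the predictors, with mean zero and variance $\sigma^2>0$.

**A3.** The link $f^*$ is nonconstant and $C^2$, and its second derivative grows at most polynomially.

**A4.** The class $\mathcal F$ is nonrandom, compact in the uniform norm, and closed under $f\mapsto f(-\,\cdot)$. Each $f\in\mathcal F$ is $C^2$, with $|f|\le M$, $f''$ Lipschitz with constant $M$, and $f'=0$ outside $[-K,K]$. Some $f_0\in\mathcal F$ satisfies $\|f_0-f^*\|_\phi\le\eta$. The constant $\eta>0$, specified in Appendix D, depends only on $f^*$ and the error law.

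**A5.** $p\ge n^{1+\gamma}$, $\log p=n^{o(1)}$ and $r\to0$.

**A6.** $L\ge\kappa\sqrt s$.

The approximation error in A4 need not vanish. For any $f^*$ satisfying A3, a bounded class of cubic splines with a sufficiently large fixed set of knots will do. Assumption A6 holds if $s$ is bounded, or if the nonzero coefficients are of comparable size.

## Appendix B. Proof of Theorem 1

We take $n$ large and work on the event of Lemma 5 in Appendix D. Let

$$\Theta=\{\theta:\ \|\theta\|_\Sigma=1,\ \rho(\theta)\ge0\},\qquad\rho(\theta)=\theta^T\Sigma\alpha^* .$$

Every nonzero vector has a multiple in $\Theta$, called its representative, with the same values of $G$ and $\delta$. On $\Theta$ we have $\delta^2=\|\theta-\alpha^*\|_\Sigma^2=2(1-\rho)$, $\|\theta\|\le\sqrt\Lambda$ and $\|\theta\|_1\ge1$. Also, $1\le L\le\sqrt{\Lambda s}$.

Let $P$ denote expectation over a fresh observation. Put $U=X^T\alpha^*$, $V=X^T\theta$ and $R(h,\theta)=P\{f^*(U)-h(V)\}^2$. With $f_\theta$ attaining the minimum in (2) at $\theta$, define

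$$h_\theta=f_\theta(\cdot/N(\theta)),\qquad\Gamma_\theta(\alpha)=P_n\{Y-f_\theta(X^T\alpha/N(\alpha))\}^2 .$$

Then $\Gamma_\theta\ge G$, with equality at $\theta$. Consequently, if $\theta$ is a constrained or penalized local minimizer for $G$, it is one for $\Gamma_\theta$ as well.

Our comparison points form the set

$$\mathcal B=\big\{(\alpha^*+we_m)/\|\alpha^*+we_m\|_\Sigma:\ |w|\le1/2,\ m\le p\big\}.$$

Such a point is within $\Sigma$-distance $2|w|$ of $\alpha^*$, belongs to $\Theta$, and has at most $2s$ nonzero entries. For $0\le w\le1/2$, let $\theta^w$ be the point obtained by increasing $|\alpha^*_m|$ by $w$. When $a+w>0$, it satisfies

$$|\theta^w_m|\ge\tfrac23(a+w),\qquad\|\theta^w\|_1/|\theta^w_m|=(L+w)/(a+w).$$

The following three lemmas are proved in Appendix D. Their constants do not depend on $a_0$.

**Lemma 1.** *There is $c_1>0$ such that every $\theta\in\Theta$ with $\nu\|\theta\|_1\le c_1$ has $N(\theta)\in[1/2,2]$ and*

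$$R(h_\theta,\theta)-C\nu\|\theta\|_1\le G(\theta)-\sigma^2\le\big(\eta+\delta(\theta)\|f^{*\prime}\|_\phi\big)^2+C\nu\|\theta\|_1.\tag{7}$$

**Lemma 2.** *There is $c_2\in(0,c_1]$ such that, for every $m$ and every $\theta\in\Theta$ with $\delta(\theta)+\nu\|\theta\|_1\le c_2$,*

$$\max_{j\ne m}|\partial_j\Gamma_\theta(\theta)|\ge c\nu,\qquad|\partial_m\Gamma_\theta(\theta)|\le C\{\delta(\theta)+\nu\|\theta\|_1\}.$$

**Lemma 3.** *There are constants $c_3,A$ with the following property. Let $b\le\|\cdot\|$ be a seminorm and $\tau(\alpha)=\|\alpha\|_1/b(\alpha)$. Let $\theta^0\in\mathcal B$ be any point with $b_0=b(\theta^0)>0$, and put $t_0=\tau(\theta^0)$ and $\delta_0=\delta(\theta^0)$.*

*(i) If $t\ge t_0$ and $\delta_0+\nu t\le c_3$, then $G$ attains its minimum on $\{\tau=t\}$, and each minimizer has*
$$\delta\le C\{\delta_0+\nu t+r+\sqrt{\nu b_0(t-t_0)}\}.$$

*(ii) If $\lambda\ge A\nu$ and $\delta_0+\lambda t_0\le c_3$, then $G+\lambda\tau$ attains its minimum, and each minimizer has*
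$$\delta\le C(\delta_0+\lambda\sqrt s/b_0^2).$$

**Lower bound.** Let $\theta$ represent a local minimizer of (3), and write $\delta=\delta(\theta)$ and $b=|\theta_m|$. We may assume that $\delta\le a_0$, since otherwise the claim holds with $c=a_0$. Then

$$b\le a+\sqrt\Lambda\,\delta\le Ca_0,$$

and Proposition 2 gives $\nu\|\theta\|_1=\nu tb\le Ca_0$. For small $a_0$, Lemma 2 applies and $t\ge1/b\ge2$. Combining that lemma with (5) yields

$$c\nu t\le|\partial_m\Gamma_\theta(\theta)|\le C(\delta+\nu tb).$$

If $a_0$ is small enough, the last term is absorbed on the left. Thus

$$\nu t\le C\delta,\qquad|\partial_m\Gamma_\theta(\theta)|\le C\delta.\tag{8}$$

By A6, again for small $a_0$,

$$tb=\|\theta\|_1\ge L-\sqrt{\Lambda s}\,\delta\ge L/2.\tag{9}$$

In particular, $t\ge L\ge\kappa\sqrt s$. Dividing (9) by $t$ gives $L/t\le b+C\delta\le a+C\delta$. Together with (8), this proves $x_t\le C\delta$.

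**Upper bound.** Since $\delta\le\sqrt2$, we may assume that $x_t$ is below a small constant. Then $L/t\le a_0+x_t\le1/2$, so $t\ge2$ and $r\le\nu t/\kappa$. Set

$$w=(L-at)_+/(t-1)\le2x_t,$$

and apply Lemma 3(i) with $b(\alpha)=|\alpha_m|$ and comparison point $\theta^w$. If $w>0$, then $t_0=t$. If $w=0$, then $b_0(t-t_0)=at-L\ge0$. In both cases the stated bound and existence follow.

Finally, suppose that $a\le r^{1/2}$ and $at>L$. Then $\nu t\ge\kappa r/a\ge\kappa a$, so $\nu(at-L)\le(\nu t)^2/\kappa$. This proves the last assertion. ∎

## Appendix C. Proof of Theorems 2–4 and Corollary 1

**Theorem 2.** Let $\hat\alpha$ solve (4), let $t=\|\hat\alpha\|_1$, and define $\theta,\delta,b$ as above. Comparison with saturated fits gives

$$G(\hat\alpha)+\lambda t\le G_{\min}+\lambda T_m .$$

Hence $t\le T_m$. Moreover, $\hat\alpha$ solves (3) at this $t$.

Both lower bounds are immediate if $\delta>a_0$, so suppose that $\delta\le a_0$. Then (8), (9), $t\ge2$ and $\nu\|\theta\|_1\le Ca_0$ all hold. Lemma 5(iv) states that $G_{\min}\le\sigma^2-\beta/2$ for a constant $\beta>0$, while (7) gives $G(\hat\alpha)\ge\sigma^2-\beta/4$ for small $a_0$. Therefore $\lambda T_m\ge\beta/4$. Using Proposition 2 for the first inequality below, and (6) with (8) for the second, we obtain

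$$\lambda\ge c\nu,\qquad\lambda t\le Cb\delta.\tag{10}$$

The first inequality shows that $\delta>a_0$ whenever $\lambda/\nu$ is sufficiently small. The second, with (9) and A6, gives

$$\lambda\sqrt s\le Cb^2\delta\le C(a+\delta)^2\delta .$$

Considering $\delta\le a$ and $\delta>a$ separately proves $\delta\ge cy_\lambda$.

For the upper bound, we may assume that $w=y_\lambda$ is below a small constant. Then $\lambda\sqrt s\le w(a+w)^2$. For the comparison point $\theta^w$, each of $\delta_0$, $\lambda t_0$ and $\lambda\sqrt s/b_0^2$ is therefore at most $Cw$. Lemma 3(ii) completes the proof. ∎

**Corollary 1.** From $x_t\ge\nu t$ and $a+x_t\ge L/t$ we get $x_t(a+x_t)\ge\kappa r$. Thus $x_t\ge c\min(r/a,r^{1/2})$ for every $t$. At $t=L/\max(a,r^{1/2})$ we have $at\le L$ and $x_t\le C\min(r/a,r^{1/2})$. Also $\nu t\to0$, so $t\le T_m$. The constrained rate now follows from Theorem 1.

The penalized rate follows from Theorem 2, because $y_\lambda$ is nondecreasing and has order $\min(r/a^2,r^{1/3})$ when $\lambda\asymp\nu$. ∎

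**Theorem 3.** Suppose that a solution has norm $t\ge\sqrt s\,r^{-1/3}$, with $\nu t\le c'$ for a small constant $c'$. Put $x=\sqrt s/t+\nu t$. Then $a\le r^{1/2}\le x\le r^{1/3}+c'$. Theorem 1 gives $\delta\le Cx\le a_0$, so (10) applies and

$$\nu t\le C(a+\delta)\delta\le C(s/t^2+\nu^2t^2).$$

For small $c'$ the last term is absorbed, leaving $t^3\le Cs/\nu=Cs^{3/2}/r$. Since $1/\nu=\sqrt s/r$, this is the claim. ∎

**Theorem 4.** Apply both parts of Lemma 3 with comparison point $\alpha^*$. Here $\delta_0=0$, $b_0\ge a_1$ and $\nu t_0\le\sqrt\Lambda\,r/a_1\to0$. ∎

## Appendix D. Proof of Lemmas 1–3

We first establish one population result and one probabilistic result. The former uses the Hermite expansion, as in [4,7]. Let $\mu_k$ and $h_k$ be the coefficients of $f^*$ and $h$ in the orthonormal Hermite basis, and let $\psi_h(x)=\sum_k\mu_kh_kx^k$. For $\theta\in\Theta$, we have $Pf^*(U)h(V)=\psi_h(\rho)$. Consequently,

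$$R(h,\theta)=\sum_k\mu_k^2(1-\rho^{2k})+\sum_k(h_k-\rho^k\mu_k)^2\ge\tfrac12\delta^2\operatorname{Var}f^*(U),\tag{11}$$

$$P\{f^*(U)-f^*(V)\}^2=2\sum_k\mu_k^2(1-\rho^k)\le\delta^2\|f^{*\prime}\|_\phi^2.\tag{12}$$

**Lemma 4.** *There are $\eta_0,c_*>0$, depending only on $f^*$, such that $\theta\in\Theta$ and $R(h,\theta)\le2\eta_0^2$ imply that $\rho(\theta)\ge3/4$ and $\psi_h'\ge c_*$ on $[1/2,1]$.*

*Proof.* By (11) and (12), both $\delta$ and $\|h-f^*\|_\phi$ are at most $\eta_0$ times a constant depending on $f^*$. On $[0,1]$,

$$|\psi_h'-\psi_{f^*}'|\le\Big(\sum_kk^2\mu_k^2\Big)^{1/2}\|h-f^*\|_\phi,$$

and the sum is finite by A3. On $[1/2,1]$ we have $\psi_{f^*}'\ge\psi_{f^*}'(1/2)>0$. Take $c_*=\psi_{f^*}'(1/2)/2$ and $\eta_0$ small. ∎

Let $D=f^*(U_1)-f^*(U_2)$ and

$$\beta=E\max\{0,\,-D(D+\varepsilon_1-\varepsilon_2)\}.$$

The event $0<D<x$ has positive probability for every $x>0$, and the independent event $\varepsilon_1-\varepsilon_2<-x$ has positive probability for some $x>0$. Hence $\beta>0$. The pairing argument below also shows that $\beta\le\sigma^2$. We fix the constant $\eta\in(0,\eta_0]$ in A4 so that

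$$\big(\sqrt{\sigma^2-\beta}+\eta\big)^2<\sigma^2-\beta/2 .$$

Let $X^{(j)}$ denote the $j$th predictor, and let $\hat\Sigma=P_nXX^T$. Let $\mathcal G$ consist of the differentiable functions $\varphi$ with $|\varphi|\le1$ whose derivative is 1-Lipschitz and vanishes outside $[-2K,2K]$.

**Lemma 5.** *With probability tending to one, the following statements hold.*

*(i) For all $W\in\{1,Y,Y^2,X^{(j)},YX^{(j)}:j\le p\}$, $\varphi\in\mathcal G$, $\theta\in\Theta$ and $\theta^0\in\mathcal B\cup\{0\}$, we have $|(P_n-P)W|\le C\nu$ and*

$$\big|(P_n-P)W\{\varphi(X^T\theta)-\varphi(X^T\theta^0)\}\big|\le C\nu(\|\theta-\theta^0\|_1+\nu).$$

*(ii) For all $v\in\mathbb R^p$, $\big|N(v)-\|v\|_\Sigma\big|\le C\nu\|v\|_1$. For all $v\in\mathcal B\cup\{e_1,\dots,e_p\}$, $\|(\hat\Sigma-\Sigma)v\|_\infty\le C\nu$.*

*(iii) For all $m$ and $z\in\mathbb R^n$, $\max_{j\ne m}|P_nzX^{(j)}|\ge c\nu(P_nz^2)^{1/2}$.*

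*(iv) $G_{\min}\le\sigma^2-\beta/2$.*

*Proof.* (i) Let $q=2\lceil\log p\rceil$, and let $\zeta_i$ be independent random signs. If $\xi$ is $W$ or $WX^{(j)}$, then $\|\xi\|_{L_k}\le Ck^d$ for all $k\ge2$ and a fixed $d$. Independent nonnegative variables satisfy

$$\Big\|\sum Z_i\Big\|_{L_k}\le2\sum EZ_i+Ck\,\|\max Z_i\|_{L_k};$$

see [5, Chapter 15]. Apply this to $Z_i=\xi_i^2$ with $k=q/2$. Khintchine's inequality and A5 then give

$$\Big\|n^{-1}\sum\zeta_i\xi_i\Big\|_{L_q}\le Cn^{-1}\sqrt q\,(n+n^{2/q}q^{2d+1})^{1/2}\le C\nu .$$

Taking a maximum over $j$ costs at most the factor $p^{1/q}\le e$.

Fix $W$, $\theta^0$ and $B>0$. For $x\in\mathbb R$, let

$$Z_x=\sup_{\|v\|_1\le B}\big|(P_n-P)W\{(X^T\theta^0+X^Tv-x)_+-(X^T\theta^0-x)_+\}\big|.$$

Given the data, the $i$th summand is a 1-Lipschitz function of $W_iX_i^Tv$ that vanishes at zero. Symmetrization and the contraction inequality [11, Theorem 4.12] each cost a factor of two in $L_q$. Thus

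$$\|Z_x\|_{L_q}\le4B\,\Big\|\max_j\Big|n^{-1}\sum\zeta_iW_iX_i^{(j)}\Big|\Big\|_{L_q}\le CB\nu .$$

Every $\varphi\in\mathcal G$ can be written as

$$\varphi(u)=\varphi(-2K)+\int_{-2K}^{2K}\varphi''(x)(u-x)_+\,dx .$$

The corresponding supremum over both $v$ and $\varphi$ is therefore at most $\int_{-2K}^{2K}Z_x\,dx$. By the Minkowski and Markov inequalities, it exceeds $CB\nu$ with probability at most $p^{-6}$. Symmetrization and Markov's inequality give the same probability bound for $|(P_n-P)W|>C\nu$.

The set $\mathcal B\cup\{0\}$ has a $\nu$-net in $\|\cdot\|_1$ with at most $Cp\sqrt s/\nu\le Cp^2$ points. Take a union bound over this net, the $2p+3$ choices of $W$, and $O(\log p)$ dyadic values of $B$ between $\nu$ and $C\sqrt p$. For a general $\theta^0$, compare both $\theta$ and $\theta^0$ with the net point nearest to $\theta^0$.

(ii) We use the matrix deviation inequality [12]. For a standard Gaussian $n\times p$ matrix $\mathbf Z$ and a bounded set $T$, it states that

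$$\sup_{v\in T}\big|\|\mathbf Zv\|-\sqrt n\|v\|\big|\le C\Big\{E\sup_{v\in T}|g^Tv|+x\sup_{v\in T}\|v\|\Big\}$$

with probability at least $1-2e^{-x^2}$, where $g\sim N(0,I_p)$. Take $T=\Sigma^{1/2}\{v:\|v\|_1\le1\}$ and $x=\sqrt{\log p}$, and use homogeneity. For the second claim, apply Bernstein's inequality and a union bound to $v=\alpha^*,e_1,\dots,e_p$, and extend to $\mathcal B$ by linearity.

(iii) This is a version of the quotient property of Gaussian matrices [8,17]. Let $\mathbf X$ be the design matrix and $\gamma'=\gamma/(2+2\gamma)$. For a fixed unit vector $y\in\mathbb R^n$, the vector $\mathbf X^Ty$ has the law of $\Lambda^{-1/2}g+g'$, where $g'\sim N(0,\Sigma-\Lambda^{-1}I)$ is independent of $g$.

Given $g'$, its coordinates independently exceed $x=(\gamma'\log p/\Lambda)^{1/2}$ in absolute value, each with probability at least

$$\Pr\{|g_1|>(\gamma'\log p)^{1/2}\}\ge p^{-\gamma'}.$$

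Split the coordinates into two halves. Since $p^{1-\gamma'}\ge n^{1+\gamma/2}$, the probability that some half contains no exceedance is at most $2\exp(-n^{1+\gamma/2}/3)$.

This permits a union bound over an $n^{-1/2}$-net of the unit sphere with at most $(3\sqrt n)^n$ points. By (ii), the columns of $\mathbf X$ have norm at most $2\sqrt n$. Hence, for every unit $y$, at least two coordinates of $\mathbf X^Ty$ exceed $x-2\ge x/2$ in absolute value. One of them differs from $m$.

(iv) Group the observations in consecutive pairs. Within each pair, exchange the two values of $U$ whenever this lowers the sum of squares for the link $f^*$, and call the result $\tilde U$. For the first pair, an exchange changes that sum by $2D(D+\varepsilon_1-\varepsilon_2)$. Thus $P_n\{Y-f^*(\tilde U)\}^2\to\sigma^2-\beta$ in probability.

The vector $u=\tilde U/N(\alpha^*)$ has $P_nu^2=1$. Since $N(\alpha^*)\to1$ in probability, Chebyshev's inequality gives

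$$P_n\{f_0(u)-f^*(\tilde U)\}^2=P_n\{f_0(U/N(\alpha^*))-f^*(U)\}^2\le\eta^2+o_p(1).$$

The triangle inequality and the choice of $\eta$ finish the proof. ∎

The remaining arguments are deterministic. Part (i), with $\theta^0=0$, implies

$$|(P_n-P)W\varphi(X^T\theta)|\le C\nu\|\theta\|_1,\qquad\theta\in\Theta.\tag{13}$$

Let $\mathcal H=\{f(\cdot/x):f\in\mathcal F,\ 1/2\le x\le2\}$. For $h\in\mathcal H$, any product of at most four of the functions $h(u)$, $h'(u)$ and $uh'(u)$ lies in a fixed multiple of $\mathcal G$. We also use the bound $\sup_u|f(u/x)-f(u/x')|\le C|x-x'|$, valid for $f\in\mathcal F$ and $x,x'\in[1/2,2]$.

**Lemma 1.** The bound on $N(\theta)$ follows from Lemma 5(ii). By (13), uniformly over $h\in\mathcal H$,

$$|P_n\{Y-h(V)\}^2-\sigma^2-R(h,\theta)|\le C\nu\|\theta\|_1 .$$

Taking $h=h_\theta$ proves the lower bound. For the upper bound, take $h=f_0(\cdot/N(\theta))$. By (12),

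$$R(h,\theta)^{1/2}\le\delta\|f^{*\prime}\|_\phi+\eta+C|N(\theta)-1|,$$

and the last term is at most $C\nu\|\theta\|_1$. ∎

**Lemma 2.** Write $h=h_\theta$. For small $c_2$, (7) gives $R(h,\theta)\le2\eta^2$. Lemma 4 then gives $c_*\le\psi_h'(1)\le\|f^{*\prime}\|_\phi\|h'\|_\phi$, so $\|h'\|_\phi\ge c$. Define

$$z=\{Y-h(V)\}h'(V),\qquad\tilde z=z-V\,\frac{P_nzV}{P_nV^2}.$$

Differentiation shows that $\partial_j\Gamma_\theta(\theta)=-2P_n\tilde zX^{(j)}$.

By (13) and Lemma 5(ii), the sample means of $z^2$, $zV$, $zX^{(m)}$, $V^2$ and $VX^{(m)}$ are within $C\nu\|\theta\|_1$ of their expectations, which are bounded. Therefore

$$P_n\tilde z^2\ge\min_xP(z-xV)^2-C\nu\|\theta\|_1\ge\sigma^2\|h'\|_\phi^2-Cc_2\ge c.$$

The middle inequality holds because $z-xV$ has conditional variance $\sigma^2h'(V)^2$ given $X$. Lemma 5(iii), applied to $\tilde z$, proves the first claim.

Next, let $\xi=X^{(m)}-V\,P(VX^{(m)})$. The same approximations give $|P_n\tilde zX^{(m)}-Pz\xi|\le C\nu\|\theta\|_1$. The variable $\xi$ is centered, has variance at most one, and is independent of $V$. Hence

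$$Pz\xi=P\big[\{f^*(U)-f^*(V)\}h'(V)\xi\big].$$

By (12), this is at most $C\delta$ in absolute value. ∎

**Lemma 3.** We begin with a comparison inequality. Suppose that $\theta\in\Theta$ satisfies

$$\nu\|\theta\|_1\le c_1,\qquad R(h_\theta,\theta)\le2\eta^2,\qquad\delta\ge\delta_0,$$

and put $\Delta=\theta-\theta^0$. Since $\nu\|\theta^0\|_1\le Cr$, Lemma 5(ii) gives $N(\theta^0)\in[1/2,2]$ and

$$|N(\theta)^2-N(\theta^0)^2|=\big|N(\Delta)^2-\|\Delta\|_\Sigma^2+2\Delta^T(\hat\Sigma-\Sigma)\theta^0\big|\le C\nu\|\Delta\|_1 .$$

Use $f_\theta$ as a candidate link at $\theta^0$. As $P_nY^2\le C$, we obtain

$$G(\theta^0)\le P_n\{Y-h_\theta(X^T\theta^0)\}^2+C\nu\|\Delta\|_1 .$$

By Lemma 4,

$$R(h_\theta,\theta)-R(h_\theta,\theta^0)=2\{\psi_{h_\theta}(\rho(\theta^0))-\psi_{h_\theta}(\rho(\theta))\}\ge c_*(\delta^2-\delta_0^2).$$

Lemma 5(i), applied to $Yh_\theta$ and $h_\theta^2$, now yields

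$$c_*(\delta^2-\delta_0^2)\le G(\theta)-G(\theta^0)+C\nu(\|\Delta\|_1+\nu).\tag{14}$$

Furthermore, $\|\Delta\|\le2\sqrt\Lambda\,\delta$, so $|b(\theta)-b_0|\le C\delta$. Splitting $\Delta$ over the support of $\theta^0$ and its complement, as is usual for the Lasso [3], gives

$$\|\Delta\|_1\le\|\theta\|_1-\|\theta^0\|_1+C\sqrt s\,\delta.\tag{15}$$

(i) On the compact set $\{\theta\in\Theta:\tau(\theta)\le t\}$ we have $\nu\|\theta\|_1\le\sqrt\Lambda\,c_3\le c_1$. Thus $G$ is continuous there and has a minimizer. For any minimizer $\theta$, the inequality $G(\theta)\le G(\theta^0)$ and (7) give $R(h_\theta,\theta)\le\eta^2+Cc_3\le2\eta^2$.

If $\delta<\delta_0$, the error bound is immediate. Otherwise, $\|\theta\|_1-\|\theta^0\|_1\le b_0(t-t_0)+Ct\delta$, and (14)–(15) give

$$\delta^2\le\delta_0^2+C\{\nu b_0(t-t_0)+(\nu t+r)\delta+\nu^2\}.$$

Solving this quadratic inequality proves the bound.

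For small $c_3$, it follows that Lemma 2 applies at $\theta$, so $\nabla\Gamma_\theta(\theta)\ne0$. If $\tau(\theta)<t$, scale invariance would make $\theta$ an unconstrained local minimizer, a contradiction. The minimizers over $\{\tau\le t\}$ and $\{\tau=t\}$ therefore coincide.

(ii) By (7), the objective at $\theta^0$ is at most $C$. Any $\theta\in\Theta$ that does at least as well has $\tau(\theta)\le C/\lambda$, and hence $\nu\|\theta\|_1\le C/A\le c_1$ for large $A$. Compactness again gives a minimizer. Let $\theta$ be one, and write $\tau=\tau(\theta)$. For large $A$ and small $c_3$, (7) implies

$$R(h_\theta,\theta)\le G(\theta)+\lambda\tau-\sigma^2\le G(\theta^0)+\lambda t_0-\sigma^2\le2\eta^2 .$$

We may assume that $\delta\ge\delta_0$. Since $\|\theta\|_1-\|\theta^0\|_1=(\tau-t_0)b(\theta)+t_0\{b(\theta)-b_0\}$, inequality (15) gives

$$\|\Delta\|_1\le\sqrt\Lambda\,(\tau-t_0)_++C(t_0+\sqrt s)\delta .$$

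Insert this and $G(\theta)-G(\theta^0)\le\lambda(t_0-\tau)$ into (14). For large $A$, the penalty absorbs the term in $(\tau-t_0)_+$, leaving

$$c_*(\delta^2-\delta_0^2)\le\lambda(t_0-\tau)_++C\nu(t_0+\sqrt s)\delta+C\nu^2 .$$

If $\tau<t_0$, then (15) also gives

$$b_0(t_0-\tau)=\|\theta^0\|_1-\|\theta\|_1+\tau\{b(\theta)-b_0\}\le C(\sqrt s+t_0)\delta .$$

Finally, $t_0\le C\sqrt s/b_0$, $b_0\le\sqrt\Lambda$ and $\nu\le\lambda$. It follows that $\delta^2\le\delta_0^2+C\lambda\sqrt s\,\delta/b_0^2+C\nu^2$, which proves the bound. ∎

## Appendix E. Proof of Propositions 1 and 2 and of the claim in Example 2

**Proposition 1.** Scale invariance gives Euler's identity,

$$\sum_{j\ne m}\theta_j\partial_j\Gamma=-\theta_m\partial_m\Gamma .$$

Let $\theta_{-m}$ be $\theta$ with its $m$th entry set to zero, and let $\ell=\|\theta_{-m}\|_1=(t-1)|\theta_m|$. For $j\ne m$ and small $x\ge0$, the curve

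$$x\mapsto\theta_me_m+\ell\,\frac{\theta_{-m}\pm xe_j}{\|\theta_{-m}\pm xe_j\|_1}$$

is feasible. Its right derivative at zero is $\pm e_j-\varsigma_\pm\theta_{-m}/\ell$, where $|\varsigma_\pm|=1$. Local optimality gives

$$\pm\partial_j\Gamma+\varsigma_\pm\theta_m\partial_m\Gamma/\ell\ge0$$

for both signs, which proves (5).

For (6), differentiate the penalized objective along $\theta_me_m+(1+x)\theta_{-m}$. The derivative at zero is $-\theta_m\partial_m\Gamma+\lambda(t-1)$, and it must vanish. ∎

**Proposition 2.** Lemma 5(iii) bounds from below the support function of the symmetric convex hull of the columns of $\mathbf X$ other than the $m$th. That hull therefore contains every $z\in\mathbb R^n$ with $(P_nz^2)^{1/2}\le c\nu$.

Let $u$ attain $G_{\min}$. Then $P_n(u-X^{(m)})^2\le9$, so $u-X^{(m)}=\mathbf Xv$ for some $v$ with $v_m=0$ and $\|v\|_1\le C/\nu$. The vector $e_m+v$ attains $G_{\min}$, which proves the upper bound.

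Conversely, suppose that $\alpha_m=1$ and $\nu\|\alpha\|_1\le c'$. Its representative satisfies $\nu\|\theta\|_1\le\sqrt\Lambda\,c'$. For small $c'$, (7) and Lemma 5(iv) give $G(\alpha)\ge\sigma^2-Cc'>G_{\min}$. ∎

**Example 2.** Choose $\varrho<1$ with $(2-2\varrho)^{1/2}\|f^{*\prime}\|_\phi\le\eta/3$. By (7), $G(e_3)\le\sigma^2+16\eta^2/9+C\nu$. For $j\ne3$ we have $0\le\rho(e_j)\le2^{-1/2}<3/4$, so Lemma 4 and (7) give $G(e_j)\ge\sigma^2+2\eta^2-C\nu$. Hence $\hat m=3$ for large $n$. ∎

## References

[1] P. Alquier, G. Biau, Sparse single-index model, J. Mach. Learn. Res. 14 (2013) 243–280.

[2] P.C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230, 2018.

[3] P. Bickel, Y. Ritov, A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009) 1705–1732.

[4] A. Bietti, J. Bruna, C. Sanford, M.J. Song, Learning single-index models with shallow neural networks, Adv. Neural Inf. Process. Syst. 35 (2022).

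[5] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[6] H. Chen, C. Liao, Z. Mei, Z. Shi, Cointegrated regressors: where folded concave penalties go beyond LASSO, arXiv:2610.14617, 2026.

[7] R. Dudeja, D. Hsu, Learning single-index models in Gaussian space, in: Conference on Learning Theory, 2018.

[8] E.D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR Sb. 64 (1989) 85–96.

[9] J.D. Hamilton, D.F. Waggoner, T. Zha, Normalization in econometrics, Econometric Rev. 26 (2007) 221–252.

[10] F. Han, H. Ji, Z. Ji, H. Wang, A provable smoothing approach for high dimensional generalized regression with applications in genomics, Electron. J. Stat. 11 (2017) 4347–4403.

[11] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[12] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in: Geometric Aspects of Functional Analysis, Springer, 2017, pp. 277–299.

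[13] S. Ma, J. Huang, Regularized ROC method for disease classification and biomarker selection with microarray data, Bioinformatics 21 (2005) 4356–4362.

[14] H. Peng, T. Huang, Penalized least squares for single index models, J. Statist. Plann. Inference 141 (2011) 1362–1379.

[15] Y. Plan, R. Vershynin, The generalized Lasso with non-linear observations, IEEE Trans. Inform. Theory 62 (2016) 1528–1537.

[16] P. Radchenko, High dimensional single index models, J. Multivariate Anal. 139 (2015) 266–282.

[17] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010) 1–13.

[18] Y. Zhang, M.J. Wainwright, M.I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, Electron. J. Stat. 11 (2017) 752–799.
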